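# Exact Adaptive Policies for Single-Station Robust Inventory Control with Budgets of Uncertainty and Linear Ordering Costs

Claude

*Autonomous unpublished manuscript*

Bertsimas and Thiele (2006) reduced a robust inventory problem with budgets of uncertainty to a nominal problem with modified demand. Their orders are fixed at time 0, and their objective is an upper bound on the worst-case cost. We solve the underlying problem, in which orders may depend on all past demands and the objective is the true worst-case cost. For a single station with backlogging, zero lead time and no fixed cost, an optimal policy is base stock, with a level that is piecewise linear in the budget already spent. We compute this policy exactly in strongly polynomial time, for arbitrary fractional budgets, provided that orders are uncapacitated or that the holding and shortage rates are constant. Without capacities, and under explicit conditions on costs and deviations, we obtain the levels in closed form. With a fixed cost, constant positive holding and shortage rates, constant unit cost and no capacities, a budget-dependent $(s,S)$ policy is optimal. That problem is NP-hard, but it has a fully polynomial approximation scheme when the initial stock is nonpositive. For networks without fixed costs, we give an exact reduction to a finite, generally exponential, linear program.

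## 1. Introduction

Robust optimization offers a way to control inventory without specifying a demand distribution. Bertsimas and Thiele (2006), building on Bertsimas and Sim (2004), place each demand in an interval and bound the total scaled deviation up to period $k$ by a budget $\Gamma_k$. Their main result, Theorem 3.2 in their paper, states that the resulting robust formulation is solved by the nominal base-stock policy for an explicit modified demand. The formulation makes two concessions to tractability. It chooses all orders at time 0, and it charges each period for its own worst case, even when no single demand path produces all these charges.

Much later work addresses the second concession. Gorissen and den Hertog (2013) and Ardestani-Jaafari and Delage (2016) study less conservative counterparts of sums of piecewise linear costs. Bienstock and Özbay (2008) use decomposition to optimize the true worst case over order plans and base-stock levels, and also discuss more general models (see Özbay 2006). Mamani et al. (2017) derive closed-form order plans for related uncertainty sets.

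The usual remedy for the first concession is to make orders affine in past demands (Ben-Tal et al. 2004). Affine policies are optimal for a single station when the uncertainty set is a box (Bertsimas et al. 2010), and for certain lattice sets (Iancu et al. 2013). These results do not cover budgets. For multistage covering problems with budgets, Thomä et al. (2022) prove approximation guarantees. They also point out an obstacle to exact methods: interpolating between decisions made for extreme scenarios may require knowledge of the future.

Dynamic programming describes the optimal policy in principle. Shapiro (2011) derives the recursion for adjustable robust problems and proves base-stock optimality in a robust inventory model. Minoux (2009) and Mannor et al. (2012) carry the budget as a state variable in discrete models, and the latter treat fractional deviations approximately, by discretization. Thus neither the base-stock form nor the budget state is new. The difficulty is that the stock, the budget and the deviations are all continuous. To our knowledge, no polynomial algorithm was known for the exact adaptive problem.

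Our contributions are the following.

1. For a single station with zero lead time and no fixed cost, we remove both concessions. A table of $O(T^2)$ base-stock levels per period, interpolated linearly, is optimal among all policies over $T$ periods. The table is computable in strongly polynomial time if orders are uncapacitated or the holding and shortage rates are constant (Theorem 3.2). This includes both capacitated variants of Bertsimas and Thiele when there is no fixed cost.
2. Without capacities or a speculative motive for buying early, and for moderate deviations, we give the adaptive modified demand and the optimal cost explicitly (Theorem 3.3).
3. With a fixed cost, constant cost rates and no capacities, we show that the problem is NP-hard. We give a fully polynomial approximation scheme for positive holding cost and nonpositive initial stock (Theorem 3.4).
4. For networks without fixed costs, we show that an explicit finite scenario tree is exact (Theorem 4.1).
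5. We give instances on which the best affine policy costs over 27% more than ours, and instances on which the best base-stock policy that ignores the spent budget costs over 58% more (Proposition 5.1).

**Structure of the Paper**

Section 2 describes the uncertainty set and the rounding argument used throughout. Section 3 treats a single station and §4 treats networks. Section 5 compares the optimal policy with earlier ones, and §6 concludes.

## 2. The Adaptive Robust Approach

### 2.1. Uncertainty Structure

The demand in period $k=0,\dots,T-1$ is $w_k=\bar w_k+\hat w_kz_k$. We assume $0\le \hat w_k\le\bar w_k$, so that demand is nonnegative. The path $\mathbf z$ of scaled deviations lies in

$$\mathcal P=\Big\{\mathbf z\in[-1,1]^T:\ \sum_{i=0}^k|z_i|\le\Gamma_k\ \ \forall k\Big\},$$

where $0=\Gamma_{-1}\le\Gamma_0\le\dots\le\Gamma_{T-1}\le T$. We call $b_k=\sum_{i<k}|z_i|$ the *spent budget* at time $k$.

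A *policy* makes the decision of period $k$ an arbitrary function of $z_0,\dots,z_{k-1}$. These deviations can be read from past demands. If $\hat w_i=0$, the controller records $z_i=0$, which gives a path in $\mathcal P$ with the same demands. We refer to the chooser of $\mathbf z$ as nature.

Define the periodic grid

$$\mathcal B=\{0,\Gamma_0,\dots,\Gamma_{T-1}\}+\mathbb Z,\qquad \mathcal B_k=\mathcal B\cap[0,\Gamma_{k-1}].$$

Let $m=|\mathcal B\cap[0,1)|$. Then $m\le T+1$ and $|\mathcal B_k|\le mT+1$, and $m=1$ for integer budgets. Let $\mathcal P^\circ$ be the finite set of paths in $\mathcal P$ with $b_k\in\mathcal B_k$ for $k=0,\dots,T$.

### 2.2. Rounding a Demand Path

Let $\theta$ be uniform on $[0,1)$. All expectations below are over $\theta$. If $g<g'$ are consecutive points of $\mathcal B$ and $b\in[g,g')$, set

$$\rho(b)=\begin{cases}g'&\text{if } b-g>\theta(g'-g),\\ g&\text{otherwise.}\end{cases}$$

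For each $\theta$, the map $\rho$ is nondecreasing, fixes $\mathcal B$, and satisfies $\rho(b+1)=\rho(b)+1$. Moreover, $E\rho(b)=b$. For integer budgets this is systematic sampling (Madow 1949); see Naor et al. (2025) for related online rounding schemes.

**LEMMA 2.1 (NONANTICIPATIVE ROUNDING).** *For $\mathbf z\in\mathcal P$, let*

$$Z_k=\operatorname{sgn}(z_k)\,\big(\rho(b_{k+1})-\rho(b_k)\big).$$

*Then $\mathbf Z\in\mathcal P^\circ$, its spent budgets are $\rho(b_k)$, and $E\mathbf Z=\mathbf z$. Furthermore, $Z_k$ depends only on $\theta$ and $z_0,\dots,z_k$.*

PROOF. Since $b_k\le b_{k+1}\le b_k+1$, the difference $\rho(b_{k+1})-\rho(b_k)$ lies in $[0,1]$. It vanishes when $z_k=0$, so it always equals $|Z_k|$. Hence

$$\sum_{i\le k}|Z_i|=\rho(b_{k+1})\le\rho(\Gamma_k)=\Gamma_k.$$

Also $EZ_k=\operatorname{sgn}(z_k)(b_{k+1}-b_k)=z_k$. The last claim holds by construction. □

## 3. The Single-Station Case

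### 3.1. The Model without Fixed Cost

The stock follows $x_{k+1}=x_k+u_k-w_k$, where negative stock is backlog. Orders satisfy $0\le u_k\le d_k$, and stock satisfies $x_{k+1}\le C$. Here $d_k,C\in[0,\infty]$ and $x_0\le C$. Period $k$ costs $c_ku_k+R_k(x_{k+1})$, where

$$R_k(x)=\max(h_kx,-p_kx),\qquad h_k\ge0,\quad p_k>c_k\ge0.$$

We enforce the storage limit by setting $R_k(x)=+\infty$ for $x>C$, and we put $c_T=0$. The problem is

$$\mathrm{OPT}=\inf_{\text{policies}}\ \sup_{\mathbf z\in\mathcal P}\ \sum_{k=0}^{T-1}\big(c_ku_k+R_k(x_{k+1})\big).\tag{1}$$

Our running-time bound uses the following condition.

**(A)** Either $d_k=\infty$ for all $k$, or $h_k$ and $p_k$ do not depend on $k$.

We first restrict nature to the grid. For $g\in\mathcal B_k$, let

$$\mathcal Z_k(g)=\{z\in[-1,1]:\ g+|z|\in\mathcal B_{k+1}\}.$$

This set contains 0 and has at most $2m+1$ elements. Write $w_k(z)=\bar w_k+\hat w_kz$. Starting from $V_T=0$, define

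$$G_k(y,g)=c_ky+\max_{z\in\mathcal Z_k(g)}\big[R_k(y-w_k(z))+V_{k+1}(y-w_k(z),\,g+|z|)\big],\tag{2}$$

$$V_k(x,g)=-c_kx+\min_{x\le y\le x+d_k}G_k(y,g).\tag{3}$$

Each maximum in (2) could multiply the number of linear pieces. The next lemma shows that this number stays small. Its idea is familiar from deterministic lot sizing (Zangwill 1966): between two orders, the stock changes sign at most once.

**LEMMA 3.1 (NUMBER OF PIECES).** *The functions $G_k(\cdot,g)$ and $V_k(\cdot,g)$ are convex and piecewise linear, with closed domains containing $(-\infty,C]$, and $V_k\ge0$. The function $G_k(\cdot,g)$ has a smallest minimizer $S_k(g)$. Under* (A), *both functions have at most $\binom{T+2}{2}$ pieces.*

PROOF. We argue by backward induction. Convexity, piecewise linearity and the domain property pass from $V_{k+1}$ to $G_k$ by (2), since $w_k(z)\ge0$. We have $G_k(y,g)\ge c_ky+R_k(y-\bar w_k)$. As $p_k>c_k$, the function $G_k(\cdot,g)$ is bounded below and tends to $+\infty$ as $y\to-\infty$. It therefore has a smallest minimizer $S=S_k(g)$, and

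$$V_k(x,g)+c_kx=\begin{cases}G_k(x+d_k,g),&x\le S-d_k,\\ G_k(S,g),&S-d_k\le x\le S,\\ G_k(x,g),&x\ge S.\end{cases}\tag{4}$$

This gives the stated properties of $V_k$, with nonnegativity following from (2) and (3).

To count pieces, let $\Lambda_k$ be the set of numbers

$$\sum_{i=k}^{j-1}h_i-\sum_{i=j}^{l-1}p_i-c_l,\qquad k\le j\le l\le T,$$

and let $\Lambda_k^-$ be the subset obtained with $j=k$. Then $\Lambda_T=\Lambda_T^-=\{0\}$, and

$$h_k+\Lambda_{k+1}\subseteq\Lambda_k,\qquad -p_k+\Lambda^-_{k+1}\subseteq\Lambda^-_k,\qquad -c_k\in\Lambda_k^-.\tag{5}$$

We claim that all slopes of $V_k(\cdot,g)$ and of $y\mapsto G_k(y,g)-c_ky$ lie in $\Lambda_k$. A convex function has only one piece of each slope, so this will finish the proof.

If $h_k=h$ and $p_k=p$ for all $k$, then also $-p+\Lambda_{k+1}\subseteq\Lambda_k$. The claim follows by induction from (2), (4) and (5).

If instead all $d_k=\infty$, we add to the induction hypothesis that the slopes at negative arguments lie in $\Lambda_k^-$. By (5), each function $R_k+V_{k+1}(\cdot,g')$ has slopes in $\Lambda_k$ at positive arguments and in $\Lambda_k^-$ at negative ones. If $y<0$, then $y-w_k(z)<0$. Hence every term of the maximum in (2) has both properties as a function of $y$, and so does the maximum. By (4), passing to $V_k$ introduces only the slope $-c_k\in\Lambda_k^-$. □

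Extend $S_k$ from $\mathcal B_k$ to $[0,\Gamma_{k-1}]$ by linear interpolation, so that $S_k(b)=E\,S_k(\rho(b))$. We can now state the main result.

**THEOREM 3.2 (OPTIMAL ADAPTIVE POLICY).**

(a) *The base-stock policy*

$$u_k=\min\big\{d_k,\ (S_k(b_k)-x_k)^+\big\}\tag{6}$$

*is optimal for problem* (1), *and $\mathrm{OPT}=V_0(x_0,0)$.*

(b) *Under* (A), *the optimal cost and all the levels $S_k(g)$, $g\in\mathcal B_k$, can be computed exactly with $O(m^2T^4\log T)$ arithmetic operations and comparisons. For rational data, the algorithm is strongly polynomial.*

PROOF. (a) Against any policy, let nature choose in each period a maximizer in (2) at $(x_k+u_k,b_k)$. Then

$$V_k(x_k,b_k)\le c_ku_k+R_k(x_{k+1})+V_{k+1}(x_{k+1},b_{k+1}).$$

Chaining these inequalities gives $\mathrm{OPT}\ge V_0(x_0,0)$.

For the converse, we extend the value functions off the grid. For $f\in\{G_k,V_k\}$ and $b\in[0,\Gamma_{k-1}]$, let

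$$\bar f(x,b)=\inf\big\{Ef(X,\rho(b)):\ X\text{ a step function of }\theta,\ EX=x\big\}.$$

This function is convex in $x$, because $f$ is convex in its first argument. Fix any $\mathbf z\in\mathcal P$, apply policy (6), and write $y_k=x_k+u_k$.

The choice $X=S_k(\rho(b_k))$ minimizes $G_k(X,\rho(b_k))$ for every $\theta$ and has mean $S_k(b_k)$. Hence $S_k(b_k)$ minimizes $\bar G_k(\cdot,b_k)$. By convexity, $y_k$ minimizes $\bar G_k(\cdot,b_k)$ over $[x_k,x_k+d_k]$.

Let $X$ have mean $x_k$, and let the step function $Y$ attain the minimum in (3) at $(X,\rho(b_k))$. Then $EY\in[x_k,x_k+d_k]$, so

$$EV_k(X,\rho(b_k))\ge-c_kx_k+\bar G_k(EY,b_k)\ge-c_kx_k+\bar G_k(y_k,b_k).\tag{7}$$

Next let $Y$ be any step function with mean $y_k$, and take $Z_k$ from Lemma 2.1. That lemma shows that $Z_k\in\mathcal Z_k(\rho(b_k))$ and $\rho(b_k)+|Z_k|=\rho(b_{k+1})$. It also shows that $X'=Y-w_k(Z_k)$ has mean $x_{k+1}$. By (2) and Jensen's inequality,

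$$\begin{aligned}EG_k(Y,\rho(b_k))&\ge c_ky_k+ER_k(X')+EV_{k+1}(X',\rho(b_{k+1}))\\&\ge c_ky_k+R_k(x_{k+1})+\bar V_{k+1}(x_{k+1},b_{k+1}).\end{aligned}\tag{8}$$

Taking infima over $X$ in (7) and over $Y$ in (8), we obtain

$$\bar V_k(x_k,b_k)\ge c_ku_k+R_k(x_{k+1})+\bar V_{k+1}(x_{k+1},b_{k+1}).$$

Since $\bar V_T=0$, the cost on $\mathbf z$ is at most $\bar V_0(x_0,0)\le V_0(x_0,0)<\infty$. In particular, the storage limit is respected. This proves (a).

(b) We store each function as a list of lines, together with the endpoint of its domain. By Lemma 3.1, $G_k(\cdot,g)$ is the upper envelope of $O(mT^2)$ lines. We find this envelope in $O(mT^2\log T)$ operations by sorting the slopes. One scan then gives $S_k(g)$ and, by (4), $V_k(\cdot,g)$. There are $O(mT^2)$ pairs $(k,g)$, which gives the operation count.

It remains to bound the size of the numbers. The slopes are sums of input data. Every intercept at stage $k$ is an intercept at stage $k+1$ plus products of a slope with a demand or a capacity, with one possible exception for each $g$. The exception is $G_k(S_k(g),g)$ when $S_k(g)$ is the crossing point of two lines $\lambda_iy+a_i$ with $\lambda_1<0\le\lambda_2$. That value is the convex combination

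$$\frac{\lambda_2a_1-\lambda_1a_2}{\lambda_2-\lambda_1}.$$

Thus the magnitudes of the intercepts grow additively. Their common denominator gains at most $|\mathcal B_k|$ factors of polynomial length per stage. All numbers therefore have polynomial length. □

REMARKS. 1. The operation count is $O(T^4\log T)$ for integer budgets and $O(T^6\log T)$ in general. It does not depend on the size of the demands or on a tolerance.

2. The order plan of Bertsimas and Thiele is a policy, and their objective bounds its worst-case cost from above. Hence OPT never exceeds their optimal value.

3. Policy (6) is optimal as seen from time 0. A decision that is also optimal for the remaining periods after a given history is obtained by applying the theorem again, with budgets $\Gamma_j-b_k$ for $j\ge k$.

### 3.2. The Modified Demand in Closed Form

We now take $C=d_k=\infty$. We assume $c_{k+1}\le c_k+h_k$, so that there is no speculative motive for buying early. Let

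$$q_k=\frac{c_k+h_k-c_{k+1}}{p_k+h_k}\in[0,1),\qquad \alpha_k=(p_k+c_{k+1})\hat w_k,\qquad \beta_k=|h_k-c_{k+1}|\,\hat w_k,$$

and let $r_k=(\alpha_k-\beta_k)/(p_k+h_k)$. Then $|r_k|\le\hat w_k$. Writing $r^\pm=\max(\pm r,0)$, we also assume

$$\hat w_k+r_k^++r_{k+1}^-\le\bar w_{k+1},\qquad k<T-1.\tag{9}$$

If $p_k\ge h_k$ for all $k$, then $r_k\ge0$, and (9) follows from $2\hat w_k\le\bar w_{k+1}$. This covers the base case of the single-station experiments of Bertsimas and Thiele, where $\bar w=100$, $\hat w=40$, $p=6$ and $h=4$.

We define a price $\mu_k(t)$ for budget at level $t\ge0$. Set $\mu_k(t)=+\infty$ for $t\ge\Gamma_{k-1}$. For $t<\Gamma_{k-1}$, set $\mu_k(t)=0$ if $k=T$, and otherwise

$$\mu_k(t)=q_k\operatorname{med}\{\mu_{k+1}(t),\alpha_k,\mu_{k+1}(t+1)\}+(1-q_k)\operatorname{med}\{\mu_{k+1}(t),\beta_k,\mu_{k+1}(t+1)\},\tag{10}$$

where med denotes the median. Finally, let

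$$I_k(a,b)=\int_b^{b+1}\big(a-\mu_{k+1}(t)\big)^+dt.$$

**THEOREM 3.3 (ADAPTIVE MODIFIED DEMAND).** *Suppose that there are no capacities, that $c_{k+1}\le c_k+h_k$ for all $k$, and that* (9) *holds.*

(a) *It is optimal in* (1) *to order up to $w_k'(b_k)$, where*

$$w_k'(b)=\bar w_k+\frac{I_k(\alpha_k,b)-I_k(\beta_k,b)}{p_k+h_k}.\tag{11}$$

(b) *If $x_0\le w'_0(0)$, then*

$$\mathrm{OPT}=\sum_{k=0}^{T-1}c_k\bar w_k-c_0x_0+\sum_{k=0}^{T-1}\big[q_kI_k(\alpha_k,0)+(1-q_k)I_k(\beta_k,0)\big].$$

PROOF. Let $\Phi_T=0$, and for $b\in[0,\Gamma_{k-1}]$ define

$$\begin{aligned}M_k(a,b)&=\max_{0\le\zeta\le\min(1,\Gamma_k-b)}\big[a\zeta+\Phi_{k+1}(b+\zeta)\big],\\ \Phi_k(b)&=q_kM_k(\alpha_k,b)+(1-q_k)M_k(\beta_k,b).\end{aligned}\tag{12}$$

By (10) and induction, $\mu_k$ is nondecreasing and constant on each grid cell $[g,g')$. We claim that $\Phi_k$ is continuous with right derivative $-\mu_k$. If this holds at $k+1$, then it pays to increase $\zeta$ in (12) exactly while $\mu_{k+1}(b+\zeta)<a$. Hence

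$$M_k(a,b)=\Phi_{k+1}(b)+I_k(a,b).\tag{13}$$

The right derivative of (13) in $b$ is

$$-\mu_{k+1}(b)+(a-\mu_{k+1}(b+1))^+-(a-\mu_{k+1}(b))^+=-\operatorname{med}\{\mu_{k+1}(b),a,\mu_{k+1}(b+1)\},$$

which proves the claim at $k$.

It follows that $\Phi_k$ and $w_k'$ are linear on grid cells. In particular, for $b\in\mathcal B_k$ the maximum in (12) is attained with $b+\zeta\in\mathcal B_{k+1}$. By (11), we also have $-r_k^-\le w_k'(b)-\bar w_k\le r_k^+$.

Let $\Pi_k=\sum_{i=k}^{T-1}c_i\bar w_i$. We show by backward induction that

$$V_k(x,g)\ge-c_kx+\Pi_k+\Phi_k(g),\quad\text{with equality for }x\le w_k'(g).\tag{14}$$

At $k=T$, equality holds for all $x$. Substituting (14) at $k+1$ into (2), with $y=\bar w_k+\sigma$, gives

$$G_k(y,g)\ge\Pi_k+\max\big\{q_k(p_k+h_k)\sigma+M_k(\beta_k,g),\ -(1-q_k)(p_k+h_k)\sigma+M_k(\alpha_k,g)\big\}.$$

By (13), the two lines cross at $y=w_k'(g)$. This point is the smallest minimizer of the right side, whose value there is $\Pi_k+\Phi_k(g)$.

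The bound is attained at this point. For $k=T-1$ this is immediate. For $k<T-1$, condition (9) shows that the next stock is at most

$$r_k^++\hat w_k\le\bar w_{k+1}-r_{k+1}^-\le w'_{k+1}(g')\qquad\text{for every }g'\in\mathcal B_{k+1},$$

so (14) at $k+1$ holds with equality. Thus $S_k(g)=w_k'(g)$, and (3) gives (14) at $k$.

Both $S_k$ and $w_k'$ are linear on grid cells, so they agree on $[0,\Gamma_{k-1}]$. Part (a) now follows from Theorem 3.2. Part (b) follows from (14) at $k=0$, evaluating $\Phi_0(0)$ by (12) and (13). □

REMARKS. 1. For $T=1$, formula (11) is the modified demand of Bertsimas and Thiele. For longer horizons, the prices $\mu_{k+1}$ account for the fact that budget spent now cannot be spent later.

2. Recursion (12) describes a seller of budget who receives the offer $\alpha_k$ with probability $q_k$ and the offer $\beta_k$ otherwise. Accordingly, (10) is a version, for nested fractional limits, of the sequential assignment recursion of Derman et al. (1972). The new point is that this stochastic problem has exactly the value of the cost of robustness.

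### 3.3. The Model with Fixed Cost

We now add a cost $K>0$ in every period with $u_k>0$, and let OPT denote the resulting min-max value. The rates $c,h,p$ are constant, $h>0$, and there are no capacities. Part (a) below is the argument of Scarf (1960), which Gallego et al. (2001) used in another minimax model. For an approximation scheme in a stochastic inventory model, see Halman et al. (2009).

**THEOREM 3.4 (FIXED ORDERING COST).** *In this model:*

(a) *An $(s,S)$ policy whose thresholds depend only on $k$ and $b_k$ is optimal.*

(b) *Computing* OPT *is NP-hard, even if $x_0=0$ and $\Gamma_k=\min(k+1,\Gamma)$ for a single budget $\Gamma$.*

(c) *If $x_0\le0$ and the data are rational, then for every $\varepsilon\in(0,1]$ a policy with worst-case cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

PROOF. (a) Modify (2) by allowing any $b\in[0,\Gamma_{k-1}]$ and taking the supremum over all $|z|\le\min(1,\Gamma_k-b)$. Modify (3) by adding $K1_{\{y>x\}}$ inside the minimum.

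Recall that $f$ is $K$-convex if

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)(f(y)+K)\qquad\text{for }x\le y,\ \lambda\in[0,1].$$

Scarf's lemma (see Bertsekas 1995, §4.2) concerns a continuous $K$-convex function $f$ that tends to $+\infty$ at $\pm\infty$. It states that $\min_{y\ge x}[K1_{\{y>x\}}+f(y)]$ is attained by an $(s,S)$ rule and is $K$-convex in $x$.

Translations, suprema and addition of convex functions preserve $K$-convexity. By induction, the modified functions are Lipschitz in the stock, uniformly in $b$, and $G_k(y,b)\ge cy+R_k(y-\bar w_k)$. The lemma therefore applies to $G_k(\cdot,b)$ at every stage.

Chaining the recursion shows that the resulting policy costs at most $V_0(x_0,0)$ on every path. Against any policy, nature can come arbitrarily close to this value by nearly attaining each supremum.

(b) We reduce from Subset Sum. The input consists of positive integers $a_1,\dots,a_n$ with sum $A$, and an integer target $B\in[0,A]$. For $i\le n$, let

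$$f_i=\frac{a_i}{2A}\le\frac12,\qquad \omega_i=\frac{1+1/f_i}{2}\ge\frac32,\qquad D_i=\omega_i(2-f_i),\qquad v_i=\omega_i(2+f_i).$$

These numbers satisfy

$$4\omega_i-D_i=v_i,\qquad 2+D_i=v_i+1-f_i.\tag{15}$$

Let $\omega_{n+1}=2$ and $v_{n+1}=4$, and set

$$\Gamma=n+\frac12+\frac B{2A},\qquad\tau=\Gamma+\sum_{i=1}^{n+1}v_i,\qquad\gamma=\frac1{32A(n+1)}.$$

Take $h=K=1$, $c=0$ and $p=\tau/\gamma$. The horizon consists of $n+1$ blocks. Block $i$ begins with a period having $\bar w=2\tau$ and $\hat w=\omega_i$. If $i\le n$, a second period follows, with deterministic demand $D_i$. We write $-t_i$ for the scaled deviation in the first period of block $i$, and $x$ for the stock at the end of that period.

Let $F_i=\{1-f_i,1\}$ for $i\le n$, and $F_{n+1}=\{1\}$. The Subset Sum instance is solvable exactly when $\sum_i\zeta_i=\Gamma$ for some choice of $\zeta_i\in F_i$. Otherwise every such sum differs from $\Gamma$ by at least $1/(2A)$.

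*Unsolvable instances.* Order up to $2\tau+\omega_i$ in the first period of block $i$, and up to $D_i$ in the second. Then $x=\omega_i(1+t_i)$. By (15), block $i\le n$ costs

$$\begin{aligned}2+x&=v_i+t_i-(\omega_i-1)(1-f_i-t_i)&&\text{if }t_i<1-f_i,\\ 1+2x-D_i&=v_i+t_i-(2\omega_i-1)(1-t_i)&&\text{otherwise.}\end{aligned}$$

The last block costs $1+x=v_{n+1}+t_{n+1}-(1-t_{n+1})$. Thus each block costs at most $v_i+t_i-\frac12(\zeta_i-t_i)$ for some $\zeta_i\in F_i$ with $\zeta_i\ge t_i$. Since $\sum t_i\le\min(\Gamma,\sum\zeta_i)$, the total is at most

$$\tau-\Big(\Gamma-\sum t_i\Big)-\frac12\Big(\sum\zeta_i-\sum t_i\Big)\le\tau-\frac12\Big|\Gamma-\sum\zeta_i\Big|\le\tau-\frac1{4A}.$$

*Solvable instances.* Fix $\zeta_i\in F_i$ with sum $\Gamma$, and consider any policy whose worst-case cost is at most $\tau$. Its end-of-period stock always lies in $[-\gamma,\tau]$. Since $2\tau-\omega_i>\tau+\gamma$, it must order in the first period of every block. Let $2\tau+\sigma$ be the stock after that order.

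Nature will use $t_i\in[0,\zeta_i]$ and spend nothing in second periods. Since $\zeta_{n+1}=1$, a full unit of budget is available at the start of every block. The deviation $+1$ is therefore possible, which forces $\sigma\ge\omega_i-\gamma$. There are two cases.

- Suppose that $\zeta_i=1$, or that $\zeta_i=1-f_i$ and $\sigma>D_i-2\gamma$. Nature takes $t_i=\zeta_i$. Then $x\ge2\omega_i-2\gamma$, where the second alternative uses $f_i\le1/2$. The block costs at least $1+2x-D_i$, or $1+x$ if it is the last. In both cases this is at least $v_i+1-4\gamma$.
- Otherwise $\sigma\le D_i-2\gamma\le\sigma+\omega_i\zeta_i$, and nature chooses $t_i$ so that $x=D_i-2\gamma$. A second order is forced. By (15), the block costs at least $2+x=v_i+\zeta_i-2\gamma$.

Summing over blocks gives $\mathrm{OPT}\ge\tau-4(n+1)\gamma=\tau-1/(8A)$. The value of OPT thus decides the instance. The gap survives if $c=0$ is replaced by $c=\gamma/(2\tau)$, because the policy used for unsolvable instances buys at most $4\tau(n+1)$ units.

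(c) By adding $-x_0$ to $\bar w_0$, we may assume $x_0=0$. We may also assume $\sum\bar w_k>0$, since otherwise it is optimal never to order. Let $Q_k$ and $W_k$ be the cumulative orders and demands through period $k$, and put

$$\kappa=\min(p,h+c),\qquad\delta_k=\hat w_k\min(1,\Gamma_k).$$

Under an optimal policy, $p(W_k-Q_k)\le\mathrm{OPT}$ on every path. Since $W_k\ge0$, also $(h+c)(Q_k-W_k)\le\mathrm{OPT}$. Hence

$$|Q_k-W_k|\le\mathrm{OPT}/\kappa.\tag{16}$$

The two paths whose only demand deviation is $\pm\delta_k$ in period $k$ share the same $Q_k$, so (16) gives $\kappa\delta_k\le\mathrm{OPT}$. On the nominal path, either an order is placed or all demand is backlogged. Together with the cost of never ordering, these facts yield

$$\nu_0:=\max\Big\{\kappa\max_k\delta_k,\ \min\Big(K,\,p\sum\bar w_k\Big)\Big\}\le\mathrm{OPT}\le2pT\sum\bar w_k.$$

We try all values $\nu=2^j\nu_0$, $j\ge0$, up to $4pT\sum\bar w_k$. There are polynomially many, and one lies in $[\mathrm{OPT},2\,\mathrm{OPT})$.

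*A finite game.* Let $N=\lceil10T^2/\varepsilon\rceil$ and $\eta=\nu/(\kappa N)$. Call period $k$ *small* if $p\delta_k\le2\nu$. Put $\eta_k=\nu/(pN)$ for small periods and $\eta_k=\eta$ for the others. Then $\eta_k\le\eta$ and $\delta_k\le\min(N\eta,2N\eta_k)$.

The game has the original costs and starts from $\tilde Q_{-1}=\tilde b_0=0$. Period $k$ is played as follows.

- The controller chooses $\tilde Q_k\in\eta\mathbb Z$, at least $\tilde Q_{k-1}$ and within $(T+2)N\eta$ of $\sum_{i\le k}\bar w_i$.
- Nature chooses $\tilde z_k\in[-1,1]$ with $\hat w_k\tilde z_k\in\eta_k\mathbb Z$ and $\tilde b_k+|\tilde z_k|\le\Gamma_k$, taking $\tilde z_k=0$ if $\hat w_k=0$. Then $\tilde b_{k+1}$ is $\tilde b_k+|\tilde z_k|$ rounded up to a multiple of $\Gamma_k/(NT)$.

Every play lies in $\mathcal P$, and $\tilde z_k=0$ is always legal. The state consists of $\tilde Q_{k-1}$, $\tilde b_k$, and the two sums of demand deviations over small and other periods. Each component takes $O(NT)$ values. Backward induction therefore finds the value $v^*$ and an optimal strategy in polynomial time.

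Suppose that $\nu\ge\mathrm{OPT}$. Round the cumulative orders of an optimal policy to $\eta\mathbb Z$, down if $\kappa=p$ and up otherwise. By (16), the result is legal in the game. Rounding creates no new order and adds at most $T\kappa\eta$ to the cost. Thus

$$v^*\le\mathrm{OPT}+T\nu/N\le2\nu.\tag{17}$$

*From the game to a policy.* Suppose that $v^*\le2\nu$. Given a true deviation $z_k$, obtain $\tilde z_k$ by rounding $(1-1/N)z_k$ toward zero onto nature's lattice. These moves are legal, because

$$\tilde b_{k+1}\le(1-1/N)\Gamma_k+(k+1)\Gamma_k/(NT)\le\Gamma_k.$$

The true and simulated demands differ by at most $\delta_k/N+\eta_k\le\min(2\eta,3\eta_k)$. Their cumulative sums thus differ by at most $\Delta=2T\eta$. Let $\tilde Q_k$ be the responses of the optimal game strategy. Write $x$ and $\tilde x$ for the true and simulated stock at the end of period $k$.

If $\kappa=p$, use $Q_k=(\tilde Q_k-\Delta)^+$. Ordering costs do not increase, and $\tilde x-2\Delta\le x\le\max(\tilde x,0)$. Each period therefore costs at most $2\kappa\Delta$ more than in the game.

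If $\kappa<p$, use $Q_k=\tilde Q_k+\Delta$ when $\tilde Q_k>0$, and $Q_k=0$ otherwise. The ordering periods are unchanged. When $\tilde Q_k>0$, we have $\tilde x\le x\le\tilde x+2\Delta$, so the extra cost in period $k$ is at most $(2h+c)\Delta\le2\kappa\Delta$. When $\tilde Q_k=0$, every period $i\le k$ is small. Indeed, nature could have answered $\tilde Q_i=0$ with $\tilde z_i=0$, which shows that $p\delta_i\le p\bar w_i\le v^*\le2\nu$. The extra cost is then at most

$$3p\sum_{i\le k}\eta_i\le3T\nu/N\le2\kappa\Delta.$$

In all cases, the policy costs at most $v^*+2T\kappa\Delta=v^*+4T^2\nu/N$. Among the trials with $v^*\le2\nu$, we return the policy for which this bound is least. By (17), the trial with $\nu\in[\mathrm{OPT},2\,\mathrm{OPT})$ has bound at most $\mathrm{OPT}+5T^2\nu/N\le(1+\varepsilon)\mathrm{OPT}$. □

## 4. The Network Case

Consider a supply network with $n$ sinks. Sink $s$ has its own budgets, and hence its own sets $\mathcal P_s$ and $\mathcal P_s^\circ$. Let $J(\mathbf D,\mathbf z)$ be the total cost of the orders $\mathbf D$ under the deviations $\mathbf z$, with $J=+\infty$ if a constraint is violated.

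All stock levels are affine in $(\mathbf D,\mathbf z)$, with or without constant lead times. Capacities are linear constraints, as is the requirement that an installation ship no more than it holds. Without fixed costs, $J$ is therefore convex and polyhedral for any topology.

**THEOREM 4.1 (EXACT SCENARIO TREE).** *If $J$ is jointly convex, then the adaptive min-max problems over $\prod_s\mathcal P_s$ and over $\prod_s\mathcal P_s^\circ$ have the same value. Any policy for the finite problem extends to the full problem without increasing its worst-case cost. The extension averages the decisions of at most $nT+1$ scenarios.*

PROOF. Restricting nature cannot increase the value. Conversely, let $\pi^\circ$ be a policy for the finite problem. Apply Lemma 2.1 at every sink with the same $\theta$, and set $\pi(\mathbf z)=E\pi^\circ(\mathbf Z)$. By the last claim of that lemma, $\pi$ uses only past deviations. Jensen's inequality gives

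$$J(\pi(\mathbf z),\mathbf z)\le EJ(\pi^\circ(\mathbf Z),\mathbf Z)\le\max_{\mathbf z'\in\prod_s\mathcal P_s^\circ}J(\pi^\circ(\mathbf z'),\mathbf z').$$

Each of the $nT$ rounded budgets changes value at most once as $\theta$ increases. Hence $\mathbf Z$ takes at most $nT+1$ values. □

For polyhedral $J$, the finite problem is a linear program, which is generally of exponential size. If all budgets are integers and the final budgets of the sinks sum to $\bar\Gamma$, there are at most $(2nT+1)^{\bar\Gamma}$ scenarios. The problem is then polynomial for fixed $\bar\Gamma$.

## 5. Comparison with Other Policies

We return to a single station with constant data, $x_0=0$, and no fixed cost or capacities.

**The Cost of Robustness.** Let $p\ge h>0$, $0<2\hat w\le\bar w$ and $\Gamma_k=\sqrt{k+1}$. By Theorem 3.2(d) of Bertsimas and Thiele, their optimal value exceeds the nominal cost $cT\bar w$ by at least

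$$\frac{2ph}{p+h}\,\hat w\sum_k\Gamma_k,$$

which is of order $T^{3/2}$. Induction in (12) gives $\Phi_k(b)\le(p+c)\hat w(\Gamma_{T-1}-b)$. By Theorem 3.3, OPT therefore exceeds the nominal cost by at most $(p+c)\hat w\sqrt T$.

**The Value of Tracking the Budget.** Part of this gain comes from using feedback at all. The next result compares the optimum with two classes of policies that also use feedback.

**PROPOSITION 5.1 (LOSS FROM RESTRICTED POLICIES).** *Let $T\ge2$, $c=0$, $h=\hat w=1$, $\bar w=2T+1$, and $\Gamma_k=1$ for $k=0,\dots,T-1$.*

(a) *If $p=T-1$, every base-stock policy whose levels depend only on time has worst-case cost at least $T-1$. As $T\to\infty$, $(T-1)/\mathrm{OPT}\to e/(e-1)>1.58$.*

(b) *If $p=2T-1$, every policy that is affine in past demands has worst-case cost at least $T$. As $T\to\infty$, $T/\mathrm{OPT}\to1/(2-2e^{-1/2})>1.27$.*

PROOF. Here $q_k=1/(p+1)$, $\alpha_k=p$ and $\beta_k=1$. By (12), $\Phi_k(b)=\phi_k(1-b)$, where $\phi_T=0$ and

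$$\phi_k=\frac{p+p\max(1,\phi_{k+1})}{p+1}.$$

Hence $\mathrm{OPT}=\phi_0=p-(p-1)\big(p/(p+1)\big)^T$, which gives both limits.

(a) Suppose that the levels $\bar w+\sigma_k$ have worst-case cost below $T-1$. Then $|x_k|<T$ on every path. Since $w_k\ge2T$, an order is placed in every period, so $x_{k+1}=\sigma_k-z_k$. Averaged over the $T$ unit vectors $\mathbf z=\mathbf e_j$, the cost of period $k$ is at least

$$\frac{(T-1)\sigma_k+p(1-\sigma_k)}{T}=\frac{T-1}{T}.$$

Summing over $k$ gives a contradiction.

(b) The quantity $x_{k+1}+z_k$ is affine in $z_0,\dots,z_{k-1}$. Let $\sigma_k$ be its constant term, and average over the $2T$ paths $\pm\mathbf e_j$. Bound the cost of period $k$ below by $-px_{k+1}$ on $\mathbf e_k$, and by $x_{k+1}$ on all the other paths. The linear terms cancel in pairs, leaving

$$\frac{(2T-2)\sigma_k+p(1-\sigma_k)+(\sigma_k+1)}{2T}=1.$$

Summing over $k$ completes the proof. □

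## 6. Conclusions

For a single station with zero lead time and no fixed cost, the budgeted model remains tractable under condition (A) when orders are fully adaptive and the true worst-case cost is minimized. Two facts make this possible. Nature can be confined to a small grid of spent budgets, and the value functions on that grid have few slopes. The optimal policy keeps the base-stock form found by Bertsimas and Thiele, with a level that responds to the budget already spent.

With fixed costs, exact computation is NP-hard, although the uncapacitated model of §3.3 can be approximated to any accuracy when the initial stock is nonpositive. We have not settled the complexity of the exact adaptive problem with positive lead times, or in networks with unbounded total budget.

## References

Ardestani-Jaafari, A., E. Delage. 2016. Robust optimization of sums of piecewise linear functions with application to inventory problems. *Oper. Res.* **64** 474–494.

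Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Programming* **99** 351–376.

Bertsekas, D. 1995. *Dynamic Programming and Optimal Control*, Vol. 1. Athena Scientific, Belmont, MA.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Math. Oper. Res.* **35** 363–394.

Bertsimas, D., M. Sim. 2004. The price of robustness. *Oper. Res.* **52** 35–53.

Bertsimas, D., A. Thiele. 2006. A robust optimization approach to inventory theory. *Oper. Res.* **54** 150–168.

Bienstock, D., N. Özbay. 2008. Computing robust basestock levels. *Discrete Optim.* **5** 389–414.

Derman, C., G. J. Lieberman, S. M. Ross. 1972. A sequential stochastic assignment problem. *Management Sci.* **18** 349–355.

Gallego, G., J. Ryan, D. Simchi-Levi. 2001. Minimax analysis for finite-horizon inventory models. *IIE Trans.* **33** 861–874.

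Gorissen, B. L., D. den Hertog. 2013. Robust counterparts of inequalities containing sums of maxima of linear functions. *Eur. J. Oper. Res.* **227** 30–43.

Halman, N., D. Klabjan, M. Mostagir, J. Orlin, D. Simchi-Levi. 2009. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Math. Oper. Res.* **34** 674–685.

Iancu, D. A., M. Sharma, M. Sviridenko. 2013. Supermodularity and affine policies in dynamic robust optimization. *Oper. Res.* **61** 941–956.

Madow, W. G. 1949. On the theory of systematic sampling, II. *Ann. Math. Statist.* **20** 333–354.

Mamani, H., S. Nassiri, M. R. Wagner. 2017. Closed-form solutions for robust inventory management. *Management Sci.* **63** 1625–1643.

Mannor, S., O. Mebel, H. Xu. 2012. Lightning does not strike twice: Robust MDPs with coupled uncertainty. *Proc. 29th Internat. Conf. Machine Learning*. arXiv:1206.4643.

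Minoux, M. 2009. Solving some multistage robust decision problems with huge implicitly defined scenario trees. *Algorithmic Oper. Res.* **4** 1–18.

Naor, J., A. Srinivasan, D. Wajc. 2025. Online dependent rounding schemes for bipartite matchings, with applications. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Özbay, N. 2006. Solving robust inventory problems. Ph.D. thesis, Columbia University, New York.

Scarf, H. 1960. The optimality of $(S,s)$ policies in the dynamic inventory problem. K. J. Arrow, S. Karlin, P. Suppes, eds. *Mathematical Methods in the Social Sciences*. Stanford University Press, Stanford, CA, 196–202.

Shapiro, A. 2011. A dynamic programming approach to adjustable robust optimization. *Oper. Res. Lett.* **39** 83–87.

Thomä, S., G. Walther, M. Schiffer. 2022. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403.

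Zangwill, W. I. 1966. A deterministic multi-period production scheduling model with backlogging. *Management Sci.* **13** 105–119.
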